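\documentclass[12pt]{article}
\usepackage{mathrsfs,amsfonts,amssymb,amsmath,amsthm,fullpage}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cC}{\mathscr{C}}
\newcommand{\cT}{\mathscr{T}}
\newcommand{\bu}{\bar u}

\title{A Sharp Morse--Sard Theorem for Time Inhomogeneous Optimal Stopping Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We determine how often smooth fit in time can fail in optimal stopping problems and zero-sum stopping games of a non-degenerate Ito diffusion in $\R^d$. Suppose that the rewards $g\le h$ are of parabolic H\"older class $\cC^k$, and the coefficients and holding cost of class $\cC^{k-2}$, where $k>2$ is not an integer. Then, outside a set of times of packing dimension at most $d/k$, the value function is differentiable at every point and its derivative is continuous there. No monotonicity in time, no separation of the rewards and no sign condition on their generators is assumed. The exponent is optimal already for Brownian motion: it is attained if $k>d$, and the exceptional times can fill an interval if $k<d$.
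\end{abstract}

\section{Introduction}

Let $X_t$ be a non-degenerate time inhomogeneous Ito diffusion in $\R^d$, and let $Z_t=(s+t,X_{s+t})$ be the time space process started at $z=(s,x)$. For a discount rate $\alpha>0$, a holding cost $f$ and rewards $g\le h$, consider the return function
\begin{equation}\label{return}
J_z(\tau,\sigma)=E_z\Big[\int_0^{\tau\wedge\sigma}e^{-\alpha t}f(Z_t)dt+e^{-\alpha(\tau\wedge\sigma)}\big(g(Z_\sigma)I_{\sigma<\tau}+h(Z_\tau)I_{\tau\le\sigma}\big)\Big].
\end{equation}
The value of the zero-sum game is $V=\sup_\sigma\inf_\tau J_z(\tau,\sigma)$, and the optimal stopping problem is the case $\tau\equiv\infty$. For regular data $\nabla_xV$ is continuous, which is the principle of smooth fit in space. Smooth fit in time can fail, as the solution $u=t_+$ of $\partial_tu+\Delta u=I_{u>0}$ shows. We call a point where it fails a \emph{kink}, and we ask how large the set $\cT$ of times of kinks can be.

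Stopping games were connected with Dirichlet forms by Nagai \cite{Nagai} and Zabczyk \cite{Zab}, and the exceptional starting points were removed by Fukushima and Menda \cite{FM}. Oshima \cite{Oshima} treated the time inhomogeneous case. Yang \cite{Yang}, whose paper is our starting point, drew attention to the behavior of the value function in the time variable and to the irregular points of the stopping set. The time derivative considered there is a distribution.

Pointwise results need more. Caffarelli and Friedman \cite{CF} proved that the time derivative is continuous in the melting Stefan problem, where the solution is monotone in time. De Angelis and Peskir \cite{DP} obtained continuous differentiability at boundary points that are assumed to be probabilistically regular. Without such assumptions, Blanchet, Dolbeault and Monneau \cite{BDM} proved for $d=1$ that the time derivative is continuous at almost every time. For the heat operator in any dimension, Lindgren and Monneau \cite{LM} showed that the free boundary points with a time dependent blow-up lie locally on a $C^2$ graph $t=t(x)$.

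Recently Engelstein, Kim and Munoz \cite{EKM} studied the supercooled Stefan problem, a monotone problem with constant coefficients in which kinks do occur. They split its singular set into a part occupying a zero-dimensional set of times and a remainder of parabolic dimension at most $d-1$. For $d\ge3$ this allows the remainder to occupy every time. Zero-dimensional sets of singular times for parabolic obstacle problems are also the subject of the preprint \cite{Zero}.

In this paper we find the exact relation between the size of $\cT$, the dimension and the smoothness of the data. If $g,h\in\cC^k$, and $f$ and the coefficients are in $\cC^{k-2}$, with $k>2$ not an integer, then
\begin{equation}\label{main}
\dim\cT\le d/k
\end{equation}
for both the packing and the Hausdorff dimension (Theorem \ref{upper}). The bound is attained for $k>d$, and $\cT$ may contain an interval for $k<d$ (Theorem \ref{lower}). So smooth fit at almost every time holds if $k>d$, in particular always if $d\le2$, and can fail if $k<d$. For $C^\infty$ data $\cT$ has dimension zero. This limiting case should be compared with \cite{EKM,Zero}; our main concern is the sharp exponent at finite smoothness.

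The number $d/k$ is the exponent in Yomdin's form \cite{Yomdin} of the Morse--Sard theorem. That theorem cannot be applied to the free boundary, which need not be $C^{2,\beta}$ for any $\beta>0$ even when the data are constant \cite{HV,EKM}. Instead we replace the data near a kink by Taylor polynomials, and we construct a correction of the holding cost, with $d+1$ parameters, which moves the kink to any prescribed nearby point. To high precision the correction is a polynomial in that point, and it is small at the true kinks. This traps the kinks in a semialgebraic set on which time is almost locally constant. The use of semialgebraic sets follows Yomdin, the correction is modeled on the construction of center-stable manifolds, and Lemma \ref{three} is a three-scale estimate of the type used by Simon \cite{Simon}. The examples in Section \ref{exam} start from Whitney's function \cite{Whitney}.

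\section{Time Dependent Variational Inequalities}\label{setting}

We write $z=(t,x)$, $\sigma\circ z=(\sigma^2t,\sigma x)$, and measure distances by $|t|^{1/2}+|x|$. From now on $\sigma$ and $\tau$ are real numbers. Put
\[
D_\sigma=(-\sigma^2,\sigma^2)\times B_\sigma,\qquad Q_\sigma=[0,\sigma^2]\times\bar B_\sigma,\qquad \|v\|_\sigma=\sup_{Q_\sigma}|v|,\qquad v^{(\sigma)}(z)=\frac{v(\sigma\circ z)}{\sigma^2}.
\]
For non-integer $s>0$, $\cC^s$ is the local parabolic H\"older class, in which a $t$-derivative counts as two $x$-derivatives. We use the Schauder, $L^p$ and Harnack estimates for linear equations freely, see \cite{Lieb}.

On an open set $O\subset\R^{1+d}$ let
\[
\cL=\partial_t+L^{(t)}=\partial_t+\sum_{i,j}A_{ij}\partial_{ij}+\sum_ib_i\partial_i,
\]
where $A$ is symmetric and positive definite. We assume
\begin{equation}\label{data}
A,b,f\in\cC^{k-2},\qquad g,h\in\cC^k,\qquad g\le h,\qquad k>2,\quad k\notin\mathbb{N}.
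\end{equation}
The choice $h\equiv\infty$, which gives optimal stopping, is allowed. Put $\beta=\min(k-2,\frac12)$. We study functions $V$, locally in $W^{1,2}_p$ for all $p<\infty$, such that $g\le V\le h$ and
\begin{equation}\label{VI}
\cL V-\alpha V+f\le0\ \text{ a.e. on }\{V<h\},\qquad \cL V-\alpha V+f\ge0\ \text{ a.e. on }\{V>g\}.
\end{equation}

The value of (\ref{return}) is such a function under the usual global conditions:
\begin{equation}\label{global}
\begin{gathered}
O=\R^{1+d},\quad A\text{ is uniformly elliptic},\quad A,b,f\text{ are bounded},\\
\text{the rewards and their derivatives }\partial_t,\nabla,D^2\text{ are bounded}.
\end{gathered}
\end{equation}
This is the classical penalty method, cf.\ \cite{BF}. Since $g\le h$, the maximum principle bounds the two penalty terms by $\sup|\cL g-\alpha g+f|$ and $\sup|\cL h-\alpha h+f|$. The $L^p$ estimates give a bounded solution of (\ref{VI}) in the limit, and the Ito--Krylov formula identifies it with the value.

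Our arguments are local and use only (\ref{data}) and (\ref{VI}). Multiplying $V,f,g,h$ by $e^{-\alpha t}$, we assume $\alpha=0$. The three lemmas of this section are standard, and we prove the forms that we need.

\begin{lemma}\label{bounded}
$\partial_tV$ and $D^2V$ are locally bounded, in terms of the ellipticity, the local norms of the data and the local bound of $V$.
\end{lemma}
\begin{proof}
On $\{V=g\}$ and $\{V=h\}$ the derivatives of $V$ agree a.e.\ with those of the reward. Hence $\cL V$ is locally bounded. Suppose $V(0)=g(0)$, and let $S(\sigma)=\sup_{D_\sigma}(V-g)$. For large $K$, Harnack's inequality gives $V-g\le C_K\sigma^2$ on $\{\sigma^2\}\times B_{K\sigma}$. The maximum principle in $(-\sigma^2,\sigma^2)\times B_{K\sigma}$ then gives $S(\sigma)\le C_K\sigma^2+CK^{-4}S(K\sigma)$, so $S(\sigma)\le C\sigma^2$ by iteration. The same holds for $h-V$. At a point where $g<V<h$, apply the Schauder estimate in the largest cylinder around it that avoids both contact sets.
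\end{proof}

In particular $\nabla V$ is continuous. A point is a \emph{kink} if $\partial_tV$ has no essential limit there, and $\cT$ is the projection of the set of kinks on the time axis. At every other point $V$ is differentiable, and its derivative, restricted to the set where it exists, is continuous.

For a bounded function $F>0$, we say that $u$ \emph{solves} $(\cL,F)$ if
\[
u\ge0,\qquad \cL u=FI_{u>0}.
\]
In a cylinder, with continuous nonnegative terminal and lateral data, this problem has a unique solution, which depends continuously on the data. If $F$ is bounded below by a positive constant, the maximum principle for $u(z+\cdot)-c(t+|x|^2)$ gives, for $\sigma\le1$,
\begin{equation}\label{nondeg}
\|u(z+\cdot)\|_\sigma\ge c\sigma^2\qquad\text{if }z\in\overline{\{u>0\}}.
\end{equation}

For a bounded Borel function $v$ we write $\cL|v|\ge-M$ if
\[
|v(z)|\le E_z\Big[|v(Z_T)|+\int_0^TM(Z_t)dt\Big]
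\]
for the exit times $T$ from subdomains of the region considered. If $u_i$ solves $(\cL_i,F_i)$ and $G=F_1-F_2-(\cL_1-\cL_2)u_2$, then
\begin{equation}\label{kato}
\cL_1|u_1-u_2|\ge-|G|,\qquad\text{and}\qquad \cL_1(u_1-u_2)=G\ \text{ on }\{u_1>0,\ u_2>0\}.
\end{equation}
Indeed $\cL_1(u_1-u_2)\ge G$ where $u_1>u_2$, and the reverse inequality holds where $u_1<u_2$.

Now let $\cL_0=\partial_t+\operatorname{tr}(A_0D^2)$ and $F_0>0$ be constant. The \emph{half-space solutions} of $(\cL_0,F_0)$ are $\frac12(e\cdot x)_+^2$ with $A_0e\cdot e=F_0$.

\begin{lemma}\label{weiss}
Let $U$ solve $(\cL_0,F_0)$ in $\R^{1+d}$, with $U\le C(|t|+|x|^2)$ and $\|U\|_\sigma\ge c\sigma^2$ for all $\sigma$. Suppose that on $\{t\ge0\}$ the functions $U^{(\sigma)}$ converge as $\sigma\to\infty$ to a polynomial $p$, and that $U\not\equiv p$ there. Then, along a sequence $\sigma\to0$, $U^{(\sigma)}$ converges locally uniformly in $\R^{1+d}$ to a half-space solution.
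\end{lemma}
\begin{proof}
Normalize $A_0=I$, $F_0=1$, and let $\Gamma$ be the heat kernel. We use two known results on
\[
W(\sigma,U)=\sigma^{-4}\int_0^{\sigma^2}\!\!\int\big(|\nabla U|^2+2U-U^2/t\big)\Gamma\,dx\,dt=W(1,U^{(\sigma)}).
\]
First, $W$ is nondecreasing in $\sigma$, and is constant only if $U$ is homogeneous on $\{t\ge0\}$ \cite{Weiss}. Second, a nonzero homogeneous solution on $\{t\ge0\}$ is a half-space solution or a polynomial, and $W$ has the same value on all these polynomials \cite[Lemmas 6.2, 6.3]{CPS}. See also \cite[Section 3]{LM}.

A limit $U_0$ of $U^{(\sigma)}$ as $\sigma\to0$ is therefore nonzero and homogeneous on $\{t\ge0\}$. If it were a polynomial there, then $W(0+,U)=W(\infty,U)$, so $U$ would be homogeneous and equal to $p$. Hence $U_0$ is a half-space solution for $t\ge0$, and by (\ref{kato}) also for $t<0$.
\end{proof}

\begin{lemma}\label{flat}
There are $\epsilon_*,c_*>0$, depending on $d,A_0,F_0$, with the following property. Let $u$ solve $(\cL,F)$ in $D_1$, where $(A,b,F)$ is smooth and within $\epsilon_*$ of $(A_0,0,F_0)$ in $C^3$. Suppose that $u$ is within $\epsilon_*$ of a half-space solution $\frac12(e\cdot x)_+^2$. Then $u=\frac12\varphi_+^2$ in $D_{c_*}$, where $\varphi$ is smooth and $|\nabla\varphi-e|\le|e|/2$. Each derivative of $\varphi$ is bounded in terms of bounds for the derivatives of the data.
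\end{lemma}
\begin{proof}
We improve flatness by polynomials, in the spirit of \cite{DS}. Normalize $A_0=I$, $F_0=1$, $e=e_d$. For a polynomial $\Phi$ put $\cN\Phi=\cL(\Phi^2/2)-F$, so that $\frac12\Phi_+^2$ solves $(\cL,F+\cN\Phi)$ when $\cN\Phi$ is small. Fix $n\ge2$. For $\Phi$ of parabolic degree at most $n$ define the excess
\[
E=\sup_{D_1}|u-\tfrac12\Phi_+^2|+\|\cN\Phi\|_{C^{n+1}(D_1)}.
\]
We claim that there is $\lambda\in(0,\frac14)$ for which the following holds. If $E$, $\Phi-x_d$ and the $C^{n+1}$ distance of the data from $(I,0,1)$ are small enough, then for some $\Phi'=\Phi+O(E)$ of degree at most $n$, the pair $u^{(\lambda)}$, $\Phi'(\lambda\circ\cdot)/\lambda$ has excess at most $\lambda^{n-1/2}E$.

Consider a sequence along which these three quantities tend to zero. By (\ref{nondeg}), $v=(u-\frac12\Phi_+^2)/E$ vanishes in $D_{3/4}\cap\{x_d<-o(1)\}$. By (\ref{kato}) and a barrier, $|v|\le C(x_d+o(1))_+$ in $D_{1/2}$. Along a subsequence, $\cN\Phi/E\to G$ in $C^n$ and $v\to w$ uniformly in $D_{1/2}$, where $w=0$ for $x_d\le0$ and $\cL_0w=-G$ for $x_d>0$. By the boundary Schauder estimate, $w=(x_d)_+\Psi+O(\lambda^{n+2})$ in $D_\lambda$, with a bounded polynomial $\Psi$ of degree at most $n$. Moreover the Taylor polynomial of degree $n-1$ of $G+\cL_0(x_d\Psi)$ vanishes. With $\Phi'=\Phi+E\Psi$ the new excess is at most $(C\lambda^n+o(1))E$. This proves the claim.

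Iterate the claim at a free boundary point $z$. The nonconstant part of the rescaled polynomial stays close to $x_d$ because the excesses are summable. Its constant term is $O(\sqrt E)$, by $u(z)=0$ and (\ref{nondeg}). We obtain a polynomial $\Phi_z$ whose excess at scale $\sigma$ is at most $C\sigma^{n-1/2}$ times the initial one. If $\epsilon_*$ is small this applies with $n=2$ at all free boundary points of $D_{1/2}$. It then applies with any $n$, after a linear normalization, from a smaller scale that depends only on $n$ and the bounds for the data.

Let $z'\in\{u>0\}$ be at distance $\sigma$ from the free boundary, with nearest point $z$. By (\ref{nondeg}), $\Phi_z\ge c\sigma$ on $z'+D_{\sigma/4}$. The interior estimates for $u-\Phi_z^2/2$ show that the derivatives of $\sqrt{2u}-\Phi_z$ of parabolic order $j\le n$ at $z'$ are $O(\sigma^{n+1/2-j})$. So near the origin all derivatives of $\sqrt{2u}$ are bounded on $\{u>0\}$, and by the case $n=2$ the first derivatives of $\sqrt{2u}-x_d$ in $(t,x)$ are small. Thus $\{u>0\}$ lies above a Lipschitz graph, and Stein's extension of $\sqrt{2u}-x_d$ gives $\varphi-x_d$.
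\end{proof}

\section{The Time Inhomogeneous Stopping Games}

We work in a fixed compact part of $O$, and assume (\ref{data}) and (\ref{VI}).

\subsection{The Value Function at a Kink}

By the Schauder estimates a kink lies in $\{V=g\}$ or in $\{V=h\}$. The two cases are exchanged by $V\mapsto-V$, so we consider the first. Put $u=V-g$ and $F=-\cL g-f$.

\begin{lemma}\label{kink}
Let $0$ be a kink with $u(0)=0$. Then $g(0)<h(0)$, and there is $m\in(0,F(0)]$ such that every limit of $u^{(\sigma)}$ as $\sigma\to0$ has the form $mt+q(x)$ on $\{t\ge0\}$, with a quadratic form $q\ge0$. In particular $u$ solves $(\cL,F)$ near $0$, and $V$ is not differentiable in $t$ at $0$.
\end{lemma}
\begin{proof}
Let $m>0$ be the essential upper limit of $|\partial_tu|$ at $0$. It is also that of $\iota\partial_tu$ for one sign $\iota=\pm1$. Put
\[
w_s(t,x)=\iota\,\frac{u(t+s,x)-u(t,x)}{s}.
\]
Near $0$, either $V<h$ or, if $g(0)=h(0)$, we have $|\partial_t(h-g)|\le m/4$. So where $w_s>m/4$, the larger of the two values of $u$ is positive and the smaller is below $h-g$. By (\ref{VI}) and Lemma \ref{bounded}, $\cL w_s\ge-Cs^{\beta/2-1}$ on $\{w_s>m/4\}$.

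Fix $K\ge1$, and let $E_\sigma=(\sigma^2,2\sigma^2)\times B_{K\sigma}$ and $s=\sigma^{2+\beta/2}$. Suppose that $w_s(z)\ge m/2$ and that $w_s\le w_s(z)+\omega$ on $z+Q_{3K\sigma}$, where $\omega\le1$. Apply the weak Harnack inequality to the bounded function $w_s(z)+\omega-\max(w_s,m/4)$. The means of $w_s$ and $\iota\partial_tu$ over $z+E_\sigma$ differ by $O(s/\sigma^2)$, so for some $p\in(0,1)$
\begin{equation}\label{harnack}
\frac1{|E_\sigma|}\int_{z+E_\sigma}\iota\partial_tu\ \ge\ w_s(z)-C(\omega+\sigma^{\beta/2})^p.
\end{equation}
The left side is an average of values of $w_{\sigma^2}$. If the upper bound on $z+Q_{3K\sigma}$ fails, move to a point where it fails and try again. This ends after at most $C/\omega$ moves. Hence, whenever $w_s(z)\ge m/2$, there is $z'$ within distance $C\sigma/\omega$ of $z$ with
\begin{equation}\label{climb}
w_{\sigma^2}(z')\ge w_s(z)-C(\omega+\sigma^{\beta/2})^p.
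\end{equation}

Let $\sigma_0$ be small and $\sigma_{j+1}=\sigma_j^{1+\beta/4}$. There is a point $z$ within distance $\sigma_0^2$ of $0$ such that $w_{\sigma_{J+1}^2}(z)\ge m-\sigma_0$ for large $J$. Apply (\ref{climb}) with $\sigma=\sigma_j$ and $\omega=\sigma_{j-1}^{\beta/8}$ for $j=J,\dots,1$. As $\sigma_0\to0$ the total displacement is $o(\sigma_0)$ and the total loss is $o(1)$. Now use (\ref{harnack}) with $\sigma=\sigma_0$, where we may take $\omega=o(1)$ by the definition of $m$. It follows that the mean of $|\iota\partial_tu-m|$ over $E_{\sigma_0}$ tends to zero.

Since $K$ is arbitrary, every limit $U$ of $u^{(\sigma)}$ equals $\iota mt+U(0,x)$ for $t\ge0$. As $U\ge0$, we have $\iota=1$. If $g(0)=h(0)$, then $u\le h-g$ would give $U\le C|x|^2$, which is impossible. So $U$ satisfies $\partial_tU+\operatorname{tr}(A(0)D^2U)=F(0)$ for $t>0$. Since $0\le U(0,x)\le C|x|^2$, Liouville's theorem shows that $U(0,\cdot)$ is a nonnegative quadratic form, and then $F(0)\ge m$.
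\end{proof}

\subsection{Two Linear Estimates}

By Lemma \ref{kink}, just after a kink the continuation region contains arbitrarily wide paraboloids. There, differences of solutions satisfy a linear equation. Put
\[
P(\epsilon,\rho)=\{t>\epsilon\max(|x|^2,\rho^2)\},\qquad [v]_\sigma=\max_{x\in\{0,e_1,\dots,e_d\}}|v(\sigma^2,\sigma x)|.
\]
The constants in this subsection depend only on $d$, $\beta$, the ellipticity and the $\cC^\beta$ bounds of the coefficients, and on $\gamma$ where it appears.

\begin{lemma}\label{three}
For $\gamma\in(0,\frac14]$ there are $\epsilon(\gamma)\in(0,1)$ and $C$ with the following property. Let $0<\rho\le R\le1$. Suppose that $\cL|v|\ge-M$ in $Q_R$ and $|\cL v|\le M$ in $Q_R\cap P(\epsilon(\gamma),\rho)$, where $M$ is a constant. Then for $j=0,1$ and $\rho\le\sigma\le R$,
\begin{equation}\label{dich}
\|v\|_\sigma\le C(\sigma/R)^{j+1-\gamma}\big(\|v\|_R+MR^2\big)+C(\sigma/\rho)^{j+\gamma}[v]_\rho.
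\end{equation}
\end{lemma}
\begin{proof}
Let $\theta_0$ be small and $\epsilon(\gamma)=\theta_0^8/2$. The estimate is trivial if $\rho\ge\theta_0^2R$. Otherwise $\rho=\theta^nR$ with an integer $n$ and $\theta\in[\theta_0^2,\theta_0]$.

Rescale one of the cylinders $Q_{\theta^iR}$, $i<n$, to $Q_1$, and rescale $M$ accordingly. Then $|\cL v|\le M$ for $t>\theta^4/2$. By the interior estimates there is a polynomial $\ell(x)$ of degree $j$ with
\[
|v-\ell|\le C\sigma^{j+1}\|v\|_1+M\qquad\text{on }Q_\sigma\cap\{t\ge\theta^4\},\quad\theta^2\le\sigma\le\tfrac12.
\]
From a point of $Q_\theta$, the diffusion leaves $B_{2\theta}$ before time $\theta^4$ with probability at most $C\theta^2$. Hence $\|v\|_\theta\le\sup_{B_{2\theta}}|\ell|+C\theta^{j+1}\|v\|_1+2M$. For $\sigma\in\{\theta,\theta^2\}$ we have $\sup_{B_{2\theta}}|\ell|\le C(\theta/\sigma)^j[\ell]_\sigma$, and therefore
\[
\|v\|_\theta\le C_1\theta^{j+1}\|v\|_1+C_1(\theta/\sigma)^j([v]_\sigma+M),
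\]
where $C_1$ does not depend on $\theta$. In the original scale the numbers $b_i=\|v\|_{\theta^iR}$ thus satisfy
\begin{align*}
b_i&\le C_1\theta^{j+1}b_{i-1}+C_1\theta^{-j}b_{i+1}+CM\theta^{2i}R^2\qquad(0<i<n),\\
b_n&\le C_1\theta^{j+1}b_{n-1}+C_1[v]_\rho+CM\rho^2.
\end{align*}
Let $B_i$ be the right side of (\ref{dich}) at $\sigma=\theta^iR$, with $C=1$. Then $B_{i-1}\le\theta^{-(j+1-\gamma)}B_i$ and $B_{i+1}\le\theta^{j+\gamma}B_i$. So $K=\max_ib_i/B_i$ satisfies $K\le2C_1\theta^\gamma K+C$. Choose $\theta_0$ with $2C_1\theta_0^\gamma\le\frac12$.
\end{proof}

Fix a nonzero $\vartheta\in C_c^\infty((\frac12,1)\times B_1)$, even in $x$, with $0\le\vartheta\le1$. Our corrections of the holding cost are $a\cdot\kappa_R$, where $a\in\R^{1+d}$ and
\[
\kappa_R(t,x)=\vartheta(t/R^2,x/R)\,(1,x/R).
\]
The next lemma shows that $a$ can be detected at any smaller scale.

\begin{lemma}\label{kick}
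There are $\epsilon_0\in(0,1)$, $R_0$ and $C$ with the following property. Let $R\le R_0$ and $\rho\le\epsilon_0R$. Suppose that in $[0,R^2]\times B_{R/\epsilon_0}$
\[
|v|\le R^2(|a|+M),\qquad |v(R^2,\cdot)|\le R^2M,\qquad \cL|v|\ge-|a\cdot\kappa_R|-M.
\]
Suppose also that on the part of this cylinder in $P(\epsilon_0,\rho)$, $v$ is continuous and $|\cL v-a\cdot\kappa_R|\le M$. Then
\[
R^2|a|\le CR^2M+C(R/\rho)^{5/4}[v]_\rho.
\]
\end{lemma}
\begin{proof}
Let $\Gamma_0$ be the Gaussian kernel of $\cL_0=\partial_t+\operatorname{tr}(A(0)D^2)$ and $w(z)=\int\Gamma_0(z'-z)\,a\cdot\kappa_1(z')dz'$. For $a=(a_0,a')$, parity gives
\[
w(0)=a_0\int\vartheta\Gamma_0,\qquad \nabla w(0)=A(0)^{-1}\Big(\int\vartheta\Gamma_0\frac{x\otimes x}{2t}\Big)a'.
\]
So $[w]_\lambda\ge c\lambda|a|$ for all small $\lambda$. Apply the maximum principle to $v^{(R)}+w$ in $(\lambda^2/2,1)\times B_K$, where $K=\lambda/(2\sqrt{\epsilon_0})$. It gives
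\[
[v^{(R)}+w]_\lambda\le CM+C\big(K^{-2}+(KR)^\beta\big)|a|.
\]
On the other hand $\kappa_R=0$ in $Q_{R/2}$. If $\epsilon_0\le\min(\epsilon(\frac14),\lambda)$, Lemma \ref{three} gives
\[
[v^{(R)}]_\lambda\le C\lambda^{7/4}(|a|+M)+CR^{-2}(R/\rho)^{5/4}[v]_\rho.
\]
Choose first $\lambda$, then $\epsilon_0$, then $R_0$ small, and absorb the terms containing $|a|$.
\end{proof}

We fix one $\epsilon_0$ for the whole compact set. We choose it to serve also for the operators used below, whose coefficients are bounded linear combinations of those of $\cL$ and their Taylor polynomials.

\subsection{The Optimal Stopping Problem near a Kink}\label{local}

In this subsection $0$ is a kink as in Lemma \ref{kink}, and $\eta\in(0,\frac14)$ is fixed. Constants may depend on both. All statements hold for sufficiently small $r>0$, and $o(1)$ refers to $r\to0$. We set
\[
R=r^{1+\eta},\quad \rho=r^{2k},\quad \Lambda=\log\frac1r,\quad \gamma=\frac{\min(\eta,k-2)}{16k},\quad \epsilon=\min(\epsilon_0,\epsilon(\gamma)),\quad c_0=\frac{m\epsilon}4.
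\]
Then
\begin{equation}\label{loss}
(r/\sigma)^\gamma\le r^{-\min(\eta,k-2)/4}\qquad\text{for }\sigma\ge\rho^2.
\end{equation}
Lemma \ref{kink} gives $u\ge mt-o(\sigma^2)$ on $Q_\sigma$. So for small $\sigma_1$ and any function $w$,
\begin{equation}\label{pos}
\|w-u\|_\sigma\le2c_0\sigma^2\text{ for }\sigma_0\le\sigma\le\sigma_1\quad\Longrightarrow\quad w>0\text{ in }Q_{\sigma_1}\cap P(\epsilon,\sigma_0).
\end{equation}

Let $\bar\cL,\bar F$ be obtained by replacing $A,b,F$ by their Taylor polynomials at $0$ of parabolic degree less than $k-2$. On $D_{Cr}$ this changes the data by $O(r^{k-2})$. We first make this replacement without destroying the kink.

\begin{lemma}\label{ref}
There is a solution $\bu$ of $(\bar\cL,\bar F)$ in $D_{2r}$ such that $|\bu-u|\le Cr^k$ and
\begin{equation}\label{close}
\|\bu-u\|_\sigma\le r^{(k-2)/2}\sigma^2\qquad\text{for }\rho^2\le\sigma\le r.
\end{equation}
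\end{lemma}
\begin{proof}
For $\lambda\in(-1,2)$ and $|a|<F(0)/4$, let $u_{\lambda,a}$ solve
\[
\big(\cL+\lambda(\bar\cL-\cL),\ F+\lambda(\bar F-F)+a\cdot\kappa_{4r}\big)
\]
in $D_{4r/\epsilon}$, with terminal and lateral data $u$. Let $\mathcal G$ be the open set of $(\lambda,a)$ such that $\|u_{\lambda,a}-u\|_\sigma<c_0\sigma^2$ for $\rho^2\le\sigma\le4r/\epsilon$. Let $\Theta(\lambda,a)\in\R^{1+d}$ be the vector of values of $u_{\lambda,a}-u$ at the points that define $[\,\cdot\,]_{\rho^2}$.

By (\ref{kato}) and (\ref{pos}), Lemma \ref{kick} applies with $M=0$ to $u_{\lambda,a}-u_{\lambda,a'}$ when both pairs are in $\mathcal G$. So $(\lambda,a)\mapsto(\lambda,\Theta(\lambda,a))$ is injective on $\mathcal G$, and its image is open by invariance of domain. Hence the set of $\lambda$ for which $\Theta(\lambda,\cdot)$ has a zero in $\mathcal G$ is open. It contains $0$.

At such a zero, Lemma \ref{kick} for $u_{\lambda,a}-u$, with $M=Cr^{k-2}$, gives $|a|\le Cr^{k-2}$. Then $|u_{\lambda,a}-u|\le Cr^k$. By Lemma \ref{three} and (\ref{loss}),
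\[
\|u_{\lambda,a}-u\|_\sigma\le Cr^k(\sigma/r)^{2-\gamma}\le r^{(k-2)/2}\sigma^2\qquad(\rho^2\le\sigma\le4r/\epsilon).
\]
These bounds are strictly better than those defining $\mathcal G$, so our set of $\lambda$ is also closed in $(-1,2)$. Take $\lambda=1$, and note that $\kappa_{4r}=0$ in $D_{2r}$.
\end{proof}

By Lemma \ref{bounded}, applied to $\bu^{(r)}$, the functions $\partial_t\bu$ and $D^2\bu$ are bounded in $D_{3r/2}$ uniformly in $r$, and $|\nabla\bu|\le C\sqrt{\bu}$ there. By (\ref{close}), if $\rho^2\le\sigma=o(r)$, all limits of $\bu^{(\sigma)}$ have the form $mt+q(x)$ on $\{t\ge0\}$. Also, for each fixed $\epsilon'>0$, the set $Q_r\cap P(\epsilon',\rho^2)$ is contained in
\[
\Omega=\{\bu>0\}
\]
when $r$ is small. We shall need the wider regions
\[
H_j=\{\rho^2/j\le t\le jR^2,\ |x|\le j\Lambda\sqrt t\},\qquad 1\le j\le6.
\]
They may meet the stopping set, but we now show that its boundary is smooth in them.

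We write $X\lesssim Y$ if, for every $\nu>0$, $X\le r^{-\nu}Y$ for all small $r$. A smooth function $G$, depending on $r$, has \emph{order} $s$ on a set if there
\[
|\partial_t^i\nabla^jG|\lesssim t^{(s-2i-j)/2}\qquad\text{for all }i,j\ge0.
\]
Orders add under multiplication, and $\bar\cL$ lowers the order by two.

\begin{lemma}\label{horn}
There is a function $\varphi$ of order $1$ on $H_5$ such that $\bu=\frac12\varphi_+^2$ and $|\varphi|+\sqrt t\,|\nabla\varphi|\gtrsim\sqrt t$.
\end{lemma}
\begin{proof}
Fix $\nu\in(0,1)$. We first prove the following claim for small $r$. If $z=(\tau,y)\in H_6\cap\bar\Omega$ and $\bu(z)\le r^{4\nu}\tau$, then Lemma \ref{flat} applies to $\bu(z+\cdot)^{(\ell)}$ for some $\ell\in[r^{2\nu}\sqrt\tau,r]$. It suffices to take any sequence of such $r\to0$ and $z$, and to prove this along a subsequence.

Put $s=\sqrt\tau+|y|$, so that $s\lesssim\sqrt\tau$ and $s/r\lesssim r^\eta$. Let $\delta=\bu(z+\cdot)-\bu$. Then $\|\delta\|_\sigma\le Cs(\sigma+s)$, and (\ref{kato}) holds for $\delta$ with $|G|\le Cs$. Let $\sigma_0$ be the smallest number $\ge r^\nu\sqrt\tau$ such that $\|\delta\|_\sigma\le c_0\sigma^2$ for all $\sigma\in[\sigma_0,r]$. Then $\sigma_0\le Cs$. By (\ref{pos}), Lemma \ref{three} and (\ref{loss}),
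\begin{equation}\label{delta}
\|\delta\|_\sigma\le r^{\eta/2}\sigma^2+C\sigma^{1+\gamma}\sigma_0^{1-\gamma}\qquad(\sigma_0\le\sigma\le r).
\end{equation}

\emph{Step 1: $\sigma_0>r^\nu\sqrt\tau$.} Otherwise (\ref{delta}) gives $\|\delta\|_s=o(\tau)$. The function $v=y\cdot\nabla\bu$ is continuous, vanishes off $\Omega$, and satisfies $|\bar\cL v|\le Cs$ in $\Omega$. Also $\|v\|_\sigma\le Cs\sigma$ for $\sigma\ge\rho^2$. Apply Lemma \ref{three} with $j=1$ between the scales $2s$ and $r$, and with $j=0$ between $\rho^2$ and $2s$:
\begin{align}
\|v\|_\sigma&\le r^{\eta/2}\sigma^2+C(\sigma/s)^{1+\gamma}[v]_{2s}&&(2s\le\sigma\le r),\label{vup}\\
\|v\|_\sigma&\le C(\sigma/s)^{1-\gamma}\|v\|_{2s}+o(\tau)&&(\rho^2\le\sigma\le2s).\label{vdown}
\end{align}
Let $S=\tau+\|v\|_{2s}$. Along a subsequence, $v(s\circ\cdot)/S$ converges locally uniformly in $\{t>0\}$ to a solution of the homogeneous equation with constant coefficients. By (\ref{vup}) and Liouville's theorem the limit is affine in $x$. By (\ref{vdown}) it is linear, say $e\cdot x$.

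The interior estimates give $\partial_t\bu^{(s)}\to m$ locally uniformly in $\{t>0\}$. So for $|x|\le s$,
\[
\delta(s^2,x)=(m+o(1))\tau+\int_0^1v(s^2,x+\lambda y)d\lambda.
\]
Dividing by $S$ and passing to a further subsequence, we get
\[
0=m\lim\frac\tau S+e\cdot\Big(x+\lim\frac y{2s}\Big)\qquad\text{for all }|x|\le1.
\]
Hence $e=0$ and $\tau=o(S)$. Then $[v]_{2s}=o(S)$, and (\ref{vup}) gives $\|v\|_{2s}=o(S)$. This contradicts the definition of $S$.

\emph{Step 2: proof of the claim.} By Step 1, $\|\delta\|_{\sigma_0}=c_0\sigma_0^2$ and $\bu(z)=o(\sigma_0^2)$. Along a subsequence, $\bu(z+\cdot)^{(\sigma_0)}\to U$, and $\bu^{(\sigma_0)}\to p=mt+q(x)$ on $\{t\ge0\}$. We have $\|U-p\|_1=c_0$, and $\|U-p\|_\sigma\le C\sigma^{1+\gamma}$ for $\sigma\ge1$ by (\ref{delta}). Together with (\ref{nondeg}) this verifies the hypotheses of Lemma \ref{weiss}. The claim follows with $\ell=\lambda\sigma_0$ for a fixed small $\lambda$.

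\emph{Step 3: patching.} Let $\nu$ tend to zero slowly with $r$. We obtain $\omega=\omega(r)\to0$, $\omega\gtrsim1$, with the following property, where $\ell=\omega\sqrt t$. Each point of $H_6\cap\bar\Omega$ with $\bu\le\ell^2$ is the center of a cylinder of radius $c_*\ell$ in which $\bu=\frac12(\varphi_z)_+^2$, with $\varphi_z$ of order $1$ and $\nabla\varphi_z$ as in Lemma \ref{flat}.

Cover $H_5$, with bounded overlap, by cylinders of radius $c\ell$, where $c\ll c_*$. If the double of a cylinder contains such a point, use $\varphi_z$ on it. Otherwise, being connected, the double lies in $\{\bu>\ell^2\}$ or is disjoint from $\bar\Omega$. In the first case use $\sqrt{2\bu}$, which has order $1$ by the interior estimates, because $\bu\lesssim t$. In the second case use $-\ell$. Glue these functions by a partition of unity of order $0$.

All the local functions equal $\sqrt{2\bu}$ on $\bar\Omega$ and are negative elsewhere. Their moduli are at least $c\min(\ell,D)$, where $D$ is the distance to $\partial\Omega$ in the time slice. So the same holds for the glued function $\varphi$. Finally $|\nabla\varphi|\ge c$ on $\partial\Omega$ and $|D^2\varphi|\lesssim t^{-1/2}$, which gives the lower bound.
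\end{proof}

Thus near $\partial\Omega$ we can use $\varphi$ as a space coordinate in cylinders of radius $\gtrsim\sqrt t$. In these cylinders the boundary Schauder estimates, division by $\varphi$ and smooth extension across $\partial\Omega$ all respect orders.

\begin{lemma}\label{linear}
Let $G$ have order $0$ on $H_4$ and vanish on $\Omega\cap\{t\ge R^2\}$. Then there are $a\in\R^{1+d}$ with $|a|\lesssim1$ and $\psi$ of order $1$ on $H_4$ such that
\[
\bar\cL(\varphi\psi)=a\cdot\kappa_R+G\quad\text{in }\Omega\cap H_3,
\]
and $\psi=0$ on $\Omega\cap\{t\ge R^2\}$ and on $\{t\ge2R^2\}$.
\end{lemma}
\begin{proof}
Let $\chi$ be a cutoff of order $0$, supported in the interior of $H_4$ and equal to $1$ on $H_3$. For the diffusion generated by $\bar\cL$, let $T$ be the first time $\ge0$ outside $\Omega\cap D_r\cap\{t<R^2\}$, and put
\[
v_a(z)=-E_z\int_0^T(a\cdot\kappa_R+\chi G)(Z_t)dt.
\]
By the strong Markov property, $v_a$ satisfies the hypotheses of Lemma \ref{kick} with $M=\sup|\chi G|\lesssim1$ and lower scale $\rho^2$.

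The $d+1$ values that define $[v_a]_{\rho^2}$ are affine in $a$. The linear part is injective, by Lemma \ref{kick} with $G=0$. So we can choose $a$ with $[v_a]_{\rho^2}=0$. Then Lemma \ref{kick} gives $|a|\lesssim1$, and $|v_a|\lesssim R^2$. For small $r$, Lemma \ref{three} applies with any fixed exponent in place of $\gamma$. Since $\rho^2$ is a fixed power of $r$, we get $\|v_a\|_\sigma\lesssim\sigma^2$ for $\rho^2\le\sigma\le r$.

Hence $|v_a|\lesssim t$ in $H_5$. There $v_a$ vanishes continuously on the smooth boundary of $\Omega$. By the Schauder estimates it has order $2$ on $\Omega\cap H_{9/2}$. Extend $v_a/\varphi$ from $\Omega$ to $H_4$, and multiply by a cutoff in $t$ that is $1$ for $t\le R^2$ and $0$ for $t\ge2R^2$.
\end{proof}

We now move the kink. For $\zeta\in\R^{1+d}$ with Euclidean norm $|\zeta|\le r^\eta$, write $\xi=R\circ\zeta$.

\begin{lemma}\label{move}
Let $N=\lceil8k/\eta\rceil$. There is a polynomial map $a:\R^{1+d}\to\R^{1+d}$ of degree at most $N$, with $|a(\zeta)|\lesssim r^\eta$ for $|\zeta|\le r^\eta$, such that the following holds for all these $\zeta$. The solution $w_\zeta$ of $(\bar\cL,\bar F+a(\zeta)\cdot\kappa_R(\cdot-\xi))$ in $D_r$, with terminal and lateral data $\bu$, satisfies
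\begin{equation}\label{moved}
|w_\zeta(\xi+z)-\bu(z)|\le r^{\eta/2}t\qquad\text{for }z=(t,x)\in H_1.
\end{equation}
\end{lemma}
\begin{proof}
Let $\bar\cL_\xi,\bar F_\xi$ be the data translated by $\xi$. They are polynomials in $\zeta$ with coefficients of order $0$. Put $\cN_\zeta\Phi=\bar\cL_\xi(\Phi^2/2)-\bar F_\xi$. We look for
\[
\Phi=\varphi+\sum_{1\le|I|\le N}\zeta^I\psi_I,\qquad a(\zeta)=\sum_{1\le|I|\le N}\zeta^Ia_I,
\]
with $\psi_I$ of order $1$ on $H_4$ and $|a_I|\lesssim1$, such that the coefficients of $\cN_\zeta\Phi-a(\zeta)\cdot\kappa_R$ of degree at most $N$ in $\zeta$ vanish on $\Omega\cap H_3$. Let $\varphi_I$ be the Taylor coefficients of $\zeta\mapsto\varphi(\xi+\cdot)$. They have order $1$ on $\{t\ge R^2/2\}$. We also require $\psi_I=\varphi_I$ on $\Omega\cap\{t\ge R^2\}$ and on $\{t\ge2R^2\}$.

The constant coefficient vanishes on $\Omega$. The coefficient of $\zeta^I$ in $\cN_\zeta\Phi$ is $\bar\cL(\varphi\psi_I)+G_I$, where $G_I$ has order $0$ and involves only the $\psi_J$ with $|J|<|I|$. Suppose that these have been found. Let $\chi(t)$ be a cutoff that is $0$ for $t\le R^2/2$ and $1$ for $t\ge R^2$. Near each point of $\Omega$ we have $\cN_\zeta(\varphi(\xi+\cdot))=0$ for small $\zeta$. So
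\[
G=-G_I-\bar\cL(\chi\varphi\varphi_I)
\]
vanishes on $\Omega\cap\{t\ge R^2\}$. Lemma \ref{linear} provides $a_I$ and $\psi$, and we set $\psi_I=\chi\varphi_I+\psi$. This completes the induction.

We have $|\Phi-\varphi|\lesssim r^\eta\sqrt t$. By Lemma \ref{horn}, a point of $H_2\setminus\Omega$ with $\Phi>0$ is within distance $r^{\eta/2}\sqrt t$ of $\partial\Omega$ in its time slice. The coefficients of degree at most $N$ vanish to infinite order on $\partial\Omega$, so at such a point they are smaller than any power of $r$. The terms of higher degree are $\lesssim r^{\eta(N+1)}$. Since $r^{\eta N}\le\rho^4$, the function $U=\frac12\Phi_+^2$ solves
\[
(\bar\cL_\xi,\ \bar F_\xi+a(\zeta)\cdot\kappa_R+e)\quad\text{in }H_2,\qquad\text{with }|e|\le\rho^4.
\]
Moreover $|U-\bu|\lesssim r^\eta t$ in $H_2$.

At $t=2R^2$, $\Phi$ is the Taylor polynomial of $\varphi(\xi+\cdot)$, and $w_\zeta(\xi+\cdot)=\bu(\xi+\cdot)$ by uniqueness. So $|U-w_\zeta(\xi+\cdot)|\le\rho^4$ there. From a point of $H_1$, the diffusion leaves $H_2$ through its lateral boundary with probability at most $C\Lambda e^{-c\Lambda^2}$, by the Gaussian tail bound on each dyadic time interval. This is smaller than any power of $r$. Now (\ref{kato}) gives $|U-w_\zeta(\xi+\cdot)|\le\rho^3\le\rho t$ on $H_1$, and (\ref{moved}) follows.
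\end{proof}

For an integer $i\ge1$, let $K_i$ be the set of kinks $z$ with $u(z)=0$ such that
\[
u(z+(t,x))>0\qquad\text{whenever }\epsilon_0|x|^2<t<1/i.
\]
By Lemma \ref{kink}, every kink in $\{V=g\}$ belongs to some $K_i$.

We use one fact from real algebraic geometry \cite[Chapter 4]{YC}. Suppose that a subset of a ball of radius $2$ is defined by polynomial equations and inequalities. Then it has at most $C$ connected components, and any two points of a component are joined in it by a curve of length at most $C$. Here $C$ depends only on the dimension and on the number and degrees of the polynomials.

\begin{lemma}\label{cover}
Fix $i$. For small $r$, the times of the points of $K_i\cap D_{r^{1+2\eta}/2}$ can be covered by $C$ intervals of length $r^k$, where $C$ does not depend on $r$.
\end{lemma}
\begin{proof}
Let $\xi=R\circ\zeta$ be such a point, so that $|\zeta|\le r^\eta$. Put $v=(w_\zeta-u)(\xi+\cdot)$ and $\rho_1=\rho/\sqrt{\epsilon_0}$. In $P(\epsilon_0,\rho_1)\cap\{t\le R^2\}$ both $w_\zeta(\xi+\cdot)$ and $u(\xi+\cdot)$ are positive, the first by (\ref{moved}) and the second because $\xi\in K_i$. Both are $O(\rho^2)$ at the points that define $[v]_{\rho_1}$. Also $|w_\zeta-\bu|\le R^2|a(\zeta)|$ and $|\bu-u|\le Cr^k$. So Lemma \ref{kick} applies with $M=Cr^k/R^2$, and gives
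\begin{equation}\label{small}
R^2|a(\zeta)|\le Cr^k+C\rho^{3/4}\le C_2r^k.
\end{equation}

Next let $\zeta,\zeta'$ be any two points of the ball $|\zeta|\le r^\eta$, with $\xi=(\tau,y)$ and $\xi'=(\tau',y')$. Suppose $\tau'-\tau\ge|y'-y|^2$. At the point $\xi'+(\rho^2,0)$, estimate (\ref{moved}) gives
\[
w_{\zeta'}\le C\rho^2,\qquad w_\zeta\ge\tfrac m2(\tau'-\tau).
\]
We bound $w_\zeta-w_{\zeta'}$ by (\ref{kato}), and use the symmetry between the two points. In all cases we obtain
\begin{equation}\label{two}
|\tau-\tau'|\le|y-y'|^2+C\rho^2+CR^2\big(|a(\zeta)-a(\zeta')|+|a(\zeta)|\,|\zeta-\zeta'|\big).
\end{equation}

Consider the semialgebraic set
\[
S=\big\{(\zeta,\omega)\in\R^{1+d}\times\R^{1+d}:\ |\zeta|\le r^\eta,\ |\omega|\le1,\ R^2a(\zeta)=C_2r^k\omega\big\}.
\]
Its degrees do not depend on $r$. By (\ref{small}), each of our kinks gives a point of $S$. Join two points of one component by a curve of length at most $C$, divide the curve into $n=\lceil1/\rho\rceil$ equal arcs, and apply (\ref{two}) to the endpoints of each arc. The times of the two points differ by at most
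\[
Cn\big(n^{-2}+\rho^2+r^kn^{-1}\big)\le Cr^k.
\]
Since the number of components is bounded, the lemma follows.
\end{proof}

\subsection{The Exceptional Times of the Zero-sum Game}

\begin{theorem}\label{upper}
Assume (\ref{data}), with $A$ positive definite, and let $V$ solve (\ref{VI}) in $O$. Then $\cT$ has packing dimension, and hence Hausdorff dimension, at most $d/k$. At every $(t,x)\in O$ with $t\notin\cT$, $V$ is differentiable and its derivative is continuous. Under (\ref{global}) this applies to the values of the optimal stopping problem and of the zero-sum game (\ref{return}).
\end{theorem}
\begin{proof}
Packing dimension is countably stable and is at most the upper box dimension. So it suffices to treat a bounded part $K$ of one $K_i$, contained in a time interval of length less than $1/i$. By the definition of $K_i$,
\begin{equation}\label{graph}
|t-t'|\le\epsilon_0|x-x'|^2\qquad\text{for }(t,x),(t',x')\in K.
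\end{equation}

Fix $\eta\in(0,\frac14)$. Let $K^j$ be the set of $z\in K$ such that, for all $r<1/j$, the times of $K\cap(z+D_{r^{1+2\eta}/2})$ can be covered by $j$ intervals of length $r^k$. Lemma \ref{cover}, applied at each point of $K$, shows that $K=\bigcup_jK^j$. By (\ref{graph}), $K^j$ is covered by $Cr^{-d(1+2\eta)}$ such cylinders with centers in $K^j$. So its projection on the time axis has upper box dimension at most $d(1+2\eta)/k$. The same bound follows for the packing dimension of the projection of $K$. Now let $\eta\to0$.
\end{proof}

\begin{corollary}
Under the conditions of Theorem \ref{upper}, if $k>d$ then for almost every $t$ smooth fit in time and space holds at all $x$. For $d\le2$ this is so for every $k>2$. If the data are $C^\infty$, then $\cT$ has packing dimension zero.
\end{corollary}

\begin{remark}
The theorem is local, so it also covers finite horizon problems before the horizon, and rewards that are regular only near the stopping sets. It concerns the differentiability of $V$. It says nothing about singular points of the free boundary at which $V$ is differentiable.
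\end{remark}

\section{Time Inhomogeneous Stopping of Brownian Motion}\label{exam}

In this section $L^{(t)}=\Delta$, $f=0$ and $h\equiv\infty$. We show that (\ref{main}) cannot be improved.

\begin{theorem}\label{lower}
Let $k>2$ not be an integer. There is a compactly supported reward $g\in\cC^k$ for which $\cT$ has Hausdorff dimension $d/k$ if $k>d$, and contains an interval if $k<d$. There is also $g\in C_c^\infty$ for which $\cT$ is uncountable.
\end{theorem}
\begin{proof}
For compactly supported rewards the discount is removed by the factor $e^{-\alpha t}$, so we take $V(z)=\sup E_zg(Z_\cdot)$, the supremum being over all stopping times.

\emph{A function with many critical values.} Let $E\subset[0,1]^d$ be the corner Cantor set whose $n$th generation consists of $2^{dn}$ cubes of side $2^{-n}/(n+1)$. These cubes are at least $\gamma_n=2^{-n}n^{-2}$ apart. Label the children of each cube by $0,\dots,2^d-1$. Choose smooth functions $T_n$ that equal the label near each cube of generation $n$ and satisfy $\|T_n\|_{C^s}\le C_s\gamma_n^{-s}$ for all $s$. For small $\epsilon>0$ put
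\[
T=\epsilon\sum_{n\ge1}c_nT_n,\qquad c_n=\begin{cases}2^{-dn}&\text{if }k<d,\\ \gamma_n^kn^{-2}&\text{if }k>d,\\ 2^{-dn^2}&\text{in the smooth case.}\end{cases}
\]
Then $T\in C^k$, respectively $T\in C^\infty$. Its first and second derivatives vanish on $E$, so
\begin{equation}\label{crit}
|T(x')-T(x)|\le C_3\epsilon|x'-x|^{2+\beta}\qquad\text{for }x\in E,\ x'\in\R^d,
\end{equation}
with $\beta=\frac12$ in the smooth case.

If $k<d$, expansion in base $2^d$ shows that $T(E)=[0,\epsilon]$. If $k>d$, then $c_{n+1}\le2^{-k}c_n$. Hence the images of the $2^{dn}$ pieces of $E$ of generation $n$ are at least $c\epsilon c_n$ apart, and the mass distribution principle gives $\dim_HT(E)\ge d/k$. In the smooth case $T$ is injective on $E$. In view of Theorem \ref{upper}, it remains to find $g$ such that every point $(T(x),x)$, $x\in E$, is a kink.

\emph{Construction of the reward.} Let $\Gamma$ be the heat kernel, extended by $0$ for $t\le0$. Let $\Theta:\R\to[0,1]$ be smooth, equal to $1$ on $(-\infty,1]$ and to $0$ on $[2,\infty)$. Put
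\[
\Gamma_\epsilon(t,x)=\Gamma(t,x)\,\Theta\Big(\frac{t}{C_3\epsilon|x|^{2+\beta}}\Big),\qquad \Gamma_\epsilon(t,0)=0.
\]
Where $\Gamma_\epsilon\ne0$ we have
\[
\frac{|x|^2}t\ge\frac{c}{\epsilon|x|^\beta},\qquad \frac{|x|^2}t\ge c\,t^{-\beta/(2+\beta)}.
\]
So the Gaussian factor dominates all powers of $1/t$, $1/|x|$ and $1/\epsilon$. Thus $\Gamma_\epsilon$ is smooth on $\R^{1+d}$, and it tends to zero in $C^2$ on bounded sets as $\epsilon\to0$.

Fix $\chi\in C_c^\infty$ with $0\le\chi\le1$ and $\chi=1$ near $[0,1]^{1+d}$, and a closed ball $B$ containing its support. For $w$ in the unit ball of $C^2(B)$ let
\[
g=\chi\cdot\big(T(x)-t+w\big).
\]
Let $V$ be the corresponding value. It solves (\ref{VI}), since the penalty method uses only (\ref{global}) for the reward, and it vanishes for large $t$. The function
\[
\mu=-\cL V=-I_{V=g}\,\cL g
\]
is nonnegative, is bounded uniformly in $w$ and $\epsilon$, and vanishes a.e.\ on $\{\chi=0\}$. Moreover $V(z)=\int\Gamma(z'-z)\mu(z')dz'$. Define
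\[
\tilde w(z)=\int\Gamma_\epsilon(z'-z)\mu(z')dz'.
\]
For small $\epsilon$, the map $w\mapsto\tilde w$ sends the unit ball of $C^2(B)$ into a compact subset of itself. It is continuous, because uniform convergence of rewards implies that of the values, and so convergence of $\mu$ in distributions. By Schauder's theorem it has a fixed point $w$. This function is smooth, so $g$ has the required regularity.

\emph{The kinks.} Since $0\le\Gamma_\epsilon\le\Gamma$, we have $0\le w\le V$, and therefore
\begin{equation}\label{above}
V-g\ge\chi\cdot(t-T(x)).
\end{equation}
Hence $\mu$ vanishes a.e.\ on $\{t>T(x)\}$. Let $x\in E$ and $z=(T(x),x)$. By (\ref{crit}), $\Gamma_\epsilon(z'-z)=\Gamma(z'-z)$ whenever $z'=(t',x')$ has $t'\le T(x')$. So $g(z)=w(z)=V(z)$. The nonnegative function $V-g$ thus vanishes at $z$, while by (\ref{above}) it is at least $s$ at $z+(s,0)$ for small $s>0$. It is not differentiable in $t$ at $z$, and so $z$ is a kink.
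\end{proof}

\begin{remark}
By (\ref{crit}), (\ref{above}) and the law of the iterated logarithm, Brownian motion started at one of these kinks does not return to the stopping set at once. So these are irregular points of the stopping set, and they occur even for rewards in $C_c^\infty$. The statement on irregular points in \cite[Corollary 3.4]{Yang} therefore cannot be read as saying that every boundary point of the stopping set is regular.
\end{remark}

\begin{remark}
For $d\ge3$, Theorems \ref{upper} and \ref{lower} locate the threshold for smooth fit at almost every time at $k=d$. They do not decide whether $\cT$ has Lebesgue measure zero at the threshold itself.
\end{remark}

\end{document}
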